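# Off-diagonally antitone gradient systems and the limits of parallel acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $F(x)=0$ in $R^n$ where $F$ is an off-diagonally antitone, $\alpha$-Lipschitz gradient, not necessarily of a convex function. An ordered subsolution and supersolution at distance $\rho$ in the maximum norm are given, and we seek $x$ with $\|F(x)\|_\infty\le\varepsilon$. Let $\kappa=\alpha\rho/\varepsilon\ge2$. For large $\kappa$ and $n\ge\kappa^8$, every randomized algorithm that evaluates $F$ at no more than $\exp(n^{1/4})$ points of the order interval needs $\Omega(\kappa\log n)$ parallel rounds. The bound is tight up to logarithmic factors: a deterministic algorithm uses $O(\kappa\log^{7/2}(n\kappa))$ rounds of polynomially many evaluations. A variant uses a total number of evaluations polynomial in $\kappa$ and $\log n$. In contrast, monotone relaxation and Richardson iterations can need $n/2$ steps for constant $\kappa$.

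## 1. INTRODUCTION

This paper is concerned with the speed at which off-diagonally antitone systems of equations can be solved in parallel. El Baz [1] proved that asynchronous relaxation and Richardson iterations for such systems converge monotonically from a subsolution or a supersolution (see also [2]). In his application the mapping is a gradient. We ask how far the number of steps can be reduced for gradient systems satisfying his assumptions, when any algorithm is allowed and every equation must hold to within $\varepsilon$. We show that the dependence on the dimension falls from linear to polylogarithmic, but that the linear dependence on $1/\varepsilon$ cannot be improved in high dimension.

The potential of such a system is a smooth submodular function. For general smooth functions, finding a point with Euclidean gradient norm $\varepsilon$ takes order $\varepsilon^{-2}$ evaluations [3], but that bound imposes no sign condition. Continuous submodular functions can be minimized in polynomial time to a given accuracy [4, 5], and parallel upper and lower bounds for set functions are given in [6, 7]. Applied to our stopping test, these algorithms give bounds polynomial in $n$, and the lower bounds concern global minimization. Polylogarithmic dependence on $n$ is known for sparse minimizers [8], and for local optima of discrete potentials on a given network of bounded degree [9]. We assume neither sparsity nor a network. To our knowledge both of our bounds are new.

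Several ingredients are borrowed. The lower bound hides a random partition layer by layer, as in [7, 10, 11]. It also uses McMillan's form $f+f^{-1}$ for a recurrence with a prescribed invariant curve [12], and a comparison with a shifted front as in [13]. The algorithm smooths the convex extension of [4]; a related hidden convexity appears in [14]. Its outer loop computes an approximate Ekeland point [15] by raising a threshold slowly, a device also used in [9].

## 2. LOWER BOUNDS FOR PARALLEL ALGORITHMS

Let $x^0\le y^0$ in the natural partial ordering, and let $D'=\{x\in R^n: x^0\le x\le y^0\}$.

**Assumption 2.1.** $F:D'\to R^n$ is off-diagonally antitone, i.e. $F_i$ is nonincreasing in $x_j$ for $j\ne i$, and $\|F(x)-F(y)\|_2\le\alpha\|x-y\|_2$ on $D'$.

**Assumption 2.2.** $F(x^0)\le0\le F(y^0)$.

**Assumption 2.3.** $F=\nabla q$ for a function $q:D'\to R$.

Under Assumptions 2.1 and 2.2, the Richardson mapping $H(x)=x-F(x)/\alpha$ is isotone and maps $D'$ into itself [1, Proposition 3.1]. In [1], $F$ is also diagonally isotone, i.e. $F_i$ is nondecreasing in $x_i$. Our examples have this property, but neither the statement about $H$ nor our algorithm needs it.

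An *$\varepsilon$-solution* is a point $x\in D'$ with $\|F(x)\|_\infty\le\varepsilon$. We put

$$\rho=\|y^0-x^0\|_\infty,\qquad \kappa=\alpha\rho/\varepsilon,\qquad \ell=\ln(n\kappa), \tag{1}$$

and assume $\kappa\ge2$. An algorithm knows $x^0,y^0,\alpha$ and $\varepsilon$. In one *round* it chooses finitely many points of $D'$, using earlier answers, and receives the vector $F$ at each of them.

The iteration $x^{p+1}=H(x^p)$ meets an $\varepsilon$-solution within $n\kappa$ steps, since until then each step raises $\sum_ix_i$ by more than $\varepsilon/\alpha$. The factor $n$ is necessary for the methods of [1].

**Proposition 2.1.** For every even $n$ there is a diagonally isotone system on $[0,1]^n$, satisfying Assumptions 2.1–2.3 with $\alpha=4$, with the following property. For every asynchronous relaxation or Richardson algorithm of [1], started from $x^0$ or $y^0$, the iterates of index $p<n/2$ have $\|F\|_\infty\ge1/8$.

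Proof: Section 6.1.

Our main lower bound applies to all algorithms.

**Proposition 2.2.** Let $\alpha,\rho,\varepsilon,n$ satisfy $\kappa\ge720$ and $n\ge\kappa^8$, and let $T=\lfloor\kappa\ln n/1728\rfloor$. There is a random system, always diagonally isotone, satisfying Assumptions 2.1–2.3 and having a unique solution, with the following property. Every randomized algorithm using fewer than $T$ rounds and at most $\exp(n^{1/4})$ evaluations returns an $\varepsilon$-solution with probability at most $4n\exp(-n^{1/4})$. This remains true if evaluations also return $q$.

Proof: Section 6.2.

In this system the unknowns form layers, each split secretly into two halves. Every approximate solution is positive on one half and negative on the other. A layer imposes its signs on the next because it is larger by a factor $1+\Theta(1/\kappa)$. There is therefore room for $\Theta(\kappa\log n)$ layers, and a round uncovers only one of them.

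## 3. A LIFTED RICHARDSON METHOD

We now construct an algorithm that nearly attains this bound, under Assumptions 2.1–2.3. By scaling we take $\alpha=\rho=1$, so that $\varepsilon=1/\kappa$. We discard components with $x_i^0=y_i^0$, for which $F_i$ vanishes on $D'$. Note that $H=\nabla P$, where $P(x)=\frac12\|x\|_2^2-q(x)$. Put

$$L=\lceil\log_2(16n\kappa^2)\rceil,\quad \delta=\frac{\varepsilon}{36L},\quad \eta=\frac{\varepsilon^2}{96},\quad U=\Big\lceil\frac2\delta\ln\frac n\eta\Big\rceil,\quad \mu=\frac{\delta}{U+1}. \tag{2}$$

Thus $1/\delta=O(\kappa\ell)$ and $1/\mu=O(\kappa^2\ell^3)$.

The algorithm has $L$ stages. A stage receives $x\in D'$ and $\lambda\in[0,1/2]$. It cuts each interval $[x_i^0,y_i^0]$ into at most $2+1/\delta$ *cells* of positive length at most $\delta$, so that $x_i$ is an endpoint of a cell. Let $E$ be the set of all cells. A cell $e$ has a component index $i(e)$, a length $w_e$ and a midpoint $t_e$. Its cost is $c_e=t_e+(\lambda+3\delta)$ if it lies above $x_{i(e)}$, and $c_e=t_e-(\lambda+3\delta)$ otherwise. We have $\sum_ew_e\le n$.

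For $\xi\in[0,1]^E$, define $\pi(\xi)\in D'$ by $\pi_i(\xi)=x_i^0+\sum_{i(e)=i}w_e\xi_e$. For $\phi\in R^E$ and $u\in R$, let

$$\xi_e(u)=\min\{1,\max\{0,\phi_e-u\}\},\qquad X_\phi(u)=\pi(\xi(u)). \tag{3}$$

The curve $X_\phi$ decreases from $y^0$ to $x^0$. The *lifted system* is

$$\mathcal F(\phi)\equiv\mu\phi+c-B(\phi)=0,\qquad B_e(\phi)=\int_{\phi_e-1}^{\phi_e}H_{i(e)}(X_\phi(u))\,du. \tag{4}$$

We equip $R^E$ with the scalar product $\langle\phi,\phi'\rangle_w=\sum_ew_e\phi_e\phi'_e$ and its norm $\|\cdot\|_w$.

**Proposition 3.1.** The mapping $A(\phi)=\phi+B(\phi)$ is isotone and nonexpansive in the maximum norm. For $\langle\cdot,\cdot\rangle_w$, the mapping $\mathcal F$ is 3-Lipschitz and is the gradient of a $\mu$-strongly convex function. A vector $\phi$ with

$$\sum_ew_e\max\{|\mathcal F_e(\phi)|-\delta,\,0\}\le\eta \tag{5}$$

can be computed in $O(\kappa\ell^{5/2})$ rounds of $(n\kappa)^{O(1)}$ evaluations. It can also be computed with $O(\kappa^7\ell^{11})$ evaluations in total.

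Proof: Section 6.3.

We next select a point on the curve. For $y\in D'$, let $\xi_e^y$ be the fraction of the cell $e$ lying below $y_{i(e)}$, so that $\pi(\xi^y)=y$. Put

$$m(u)=\sum_ew_e|\xi_e(u)-\xi_e^x|,\qquad r(u)=\sum_{e:\ u<\phi_e<u+1}w_e. \tag{6}$$

These quantities require no evaluation of $F$.

**Proposition 3.2.** Let $\phi$ satisfy (5). There is an integer $u\in[-U,U]$ with $r(u)\le\delta m(u)+\eta$. For any such $u$, the point $x'=X_\phi(u)$ satisfies

$$q(x')+\lambda\|x'-x\|_1\le q(y)+(\lambda+6\delta)\|y-x\|_1+2\eta,\qquad\forall y\in D'. \tag{7}$$

Proof: Section 6.4.

The algorithm starts from any point of $D'$. Stage $j=0,\dots,L-1$ uses $\lambda=(18j+12)\delta$ and replaces $x$ by $x'$. We state the outcome in the original scale.

**Proposition 3.3.** Let Assumptions 2.1–2.3 hold and let $\kappa\ge2$. This deterministic algorithm returns an $\varepsilon$-solution $x$, which moreover satisfies

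$$q(x)\le q(y)+\frac\varepsilon2\|y-x\|_1+\frac{\varepsilon^2}{8\alpha},\qquad\forall y\in D'. \tag{8}$$

It can be implemented either in $O(\kappa\ell^{7/2})$ rounds of $(n\kappa)^{O(1)}$ evaluations, or with $O(\kappa^7\ell^{12})$ evaluations in total. In both cases the number of arithmetic operations is polynomial in $n$ and $\kappa$.

Proof: Section 6.5.

## 4. APPLICATION TO NETWORK FLOWS

Consider the flow conservation equations of [1, Section 4], with supplies that may depend on the prices:

$$F_i(p)\equiv\sum_{(i,j)}g_{ij}(p_i-p_j)-\sum_{(k,i)}g_{ki}(p_k-p_i)-b_i(p_i)=0. \tag{9}$$

The sums run over the arcs leaving and entering node $i$. Suppose that the $g_{ij}$ are isotone and Lipschitz, and that the $b_i$ are Lipschitz. Then Assumptions 2.1 and 2.3 hold, so Proposition 3.3 applies whenever an ordered subsolution and supersolution are known. The $b_i$ need not be monotone, so $q$ need not be convex. Discretized boundary value problems with bistable reaction terms have this form.

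For constant supplies $q$ is convex, and standard acceleration does better. Minimize $q(x)+\frac{\varepsilon}{4\rho}\|x-x^0\|_2^2$ over $D'$. Since $F_i\le0$ on the face $x_i=x_i^0$ and $F_i\ge0$ on the opposite face, the gradient of this function vanishes at the minimizer. Hence $\|F\|_\infty\le\varepsilon/2$ there. The condition number is at most $2\kappa+1$, so Nesterov's projected method [16] comes within Euclidean distance $\varepsilon/(2\alpha)$ of the minimizer in $O(\sqrt\kappa\,\ell)$ evaluations. Proposition 2.2 shows that this square root cannot be obtained from the assumptions of [1, Section 3], even for gradient systems with a unique solution.

## 5. CONCLUSIONS

For off-diagonally antitone Lipschitz gradient systems with a given subsolution and supersolution, and for $\kappa\ge720$ and $n\ge\kappa^8$, the optimal number of rounds of polynomially many evaluations lies between $\Omega(\kappa\log n)$ and $O(\kappa\log^{7/2}n)$. The exact power of the logarithm remains open. The algorithm has large constants, and we make no claim about its practical speed. Its analysis uses the potential $q$ and does not cover systems that are not gradients.

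## 6. APPENDIX

### 6.1. Proof of Proposition 2.1

Let $n=2h$. For $z\in[0,1]^h$, with the conventions $z_0=1$ and $z_{h+1}=0$, put

$$K_k(z)=\max\{z_k/3,\ 3z_k-2\}-\tfrac12(z_{k-1}+z_{k+1}),\qquad k=1,\dots,h.$$

Let $F(z,z')=(K(z),-K(\mathbf 1-z'))$. This mapping is continuous and piecewise affine. Its Jacobians are symmetric, have norm at most 4, and have positive diagonal and nonpositive off-diagonal entries. Also $F(0)\le0\le F(\mathbf 1)$.

If $z_{k-1}\ge3/4$ and $z_k\le3/4$, then $K_k(z)\le1/4-3/8$. By induction, $\|K(z)\|_\infty<1/8$ forces $z_h>3/4$. On the other hand, both kinds of update return zero for component $k$ when the values read for $k-1,k,k+1$ are zero. Starting from $0$, we therefore have $z_k^p=0$ for $k>p$, whatever the delays. The same argument applies to $\mathbf 1-z'$ when starting from $\mathbf 1$. Q.E.D.

### 6.2. Proof of Proposition 2.2

By scaling we take $D'=[-1,1]^n$ and $\alpha=9/4$. Then $\varepsilon=9/(2\kappa)\le1/160$. Put $\gamma=16\varepsilon=72/\kappa\le1/10$.

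*The layers.* Let $J_T$ be the least even integer at least $\sqrt n$. For $k=T,\dots,1$, let $J_{k-1}$ be the least even integer at least $(1+5\gamma)J_k$. For $1\le k\le T$, put

$$n_k=J_{k-1}+J_k,\qquad p_k=\frac{J_{k-1}}{n_k}\ge\frac{1+5\gamma}{2+5\gamma}\ge\frac12+\gamma. \tag{10}$$

Since $\gamma J_T\ge2$, we have $J_{k-1}\le(1+6\gamma)J_k$. Hence $J_0\le2\sqrt n\,e^{6\gamma T}\le2n^{3/4}$, and $\sum_kn_k\le2J_0(1+5\gamma)/(5\gamma)\le n$.

Choose disjoint sets of indices $I_1,\dots,I_T$ with $|I_k|=n_k$, and split each into pairs. Independently for each pair, give one member the sign $s_i=1$ and the other the sign $s_i=-1$, uniformly at random. Define

$$a_k(x)=\frac1{n_k}\sum_{i\in I_k}x_i,\qquad d_k(x)=\frac1{n_k}\sum_{i\in I_k}s_ix_i,$$

with $d_0=1$ and $a_0=a_{T+1}=d_{T+1}=0$.

*The system.* Let $f(t)=\max\{2t-1,(t-1)/2\}$. This increasing homeomorphism fixes $\pm1$, and $f^{-1}(t)=\min\{(t+1)/2,2t+1\}$. The function $\psi=(f+f^{-1})/2$ is odd. It has slope $1/2$ for $|t|<1/3$ and slope $5/4$ for $|t|>1/3$. Moreover $f^{-1}-f\ge0$ on $[-1,1]$, and $f^{-1}-f\ge1/2$ on $[-2/3,2/3]$.

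Let $W$ be a primitive of $t+\psi(t)$, and let $g(t)=\operatorname{sign}(t)\max\{|t|-\varepsilon,0\}$. Define

$$q(x)=\sum_{i=1}^nW(x_i)-\frac12\sum_{k=0}^TJ_k\Big[(a_k+a_{k+1})^2+g(d_k+d_{k+1})^2\Big]. \tag{11}$$

Since $(g^2)'=2g$, the gradient $F$ is continuous and piecewise affine. For $i\in I_k$,

$$\begin{aligned}F_i(x)=x_i+\psi(x_i)&-p_k\big[a_{k-1}+a_k+s_ig(d_{k-1}+d_k)\big]\\&-(1-p_k)\big[a_k+a_{k+1}+s_ig(d_k+d_{k+1})\big].\end{aligned} \tag{12}$$

For indices outside the layers, $F_i(x)=x_i+\psi(x_i)$.

Let $u^k=\nabla(a_k+a_{k+1})\ge0$. On each affine piece the Jacobian is $\operatorname{diag}(1+\psi'(x_i))-M$, where

$$M_{ij}=\sum_kJ_k\,u_i^ku_j^k\,(1+\beta_ks_is_j),\qquad\beta_k\in\{0,1\}.$$

The matrix $M$ is positive semidefinite and has nonnegative entries. We have $\sum_ju_j^k\le2$, $\sum_js_ju_j^k=0$ and $\sum_kJ_ku_i^k\le1$. Its row sums, and hence its eigenvalues, are therefore at most 2. Also $M_{ii}\le2/n_k\le1$ for $i\in I_k$. As $3/2\le1+\psi'\le9/4$, Assumption 2.1 holds with $\alpha=9/4$, and $F$ is diagonally isotone. At $x=\pm\mathbf 1$ the brackets in (12) lie in $[-2,2]$, while $x_i+\psi(x_i)=\pm2$. This gives Assumption 2.2.

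*Approximate solutions.* We claim that every $\varepsilon$-solution satisfies

$$s_ix_i>1/3,\qquad\forall i\in I_1\cup\dots\cup I_T. \tag{13}$$

The substitution $(x,s)\to(-x,-s)$ changes $F$ into $-F$, so it suffices to treat $s_i=1$. Let $v_k=\min\{x_i:i\in I_k,\ s_i=1\}$, with $v_0=1$ and $v_{T+1}=0$. The mean of $x$ over the positive half of $I_k$ is $a_k+d_k$, so $a_k+d_k\ge v_k$ for $0\le k\le T+1$. Apply (12) at an index attaining $v_k$, and use $|g(t)-t|\le\varepsilon$. This gives

$$\psi(v_k)\ge p_kv_{k-1}+(1-p_k)v_{k+1}-2\varepsilon,\qquad1\le k\le T. \tag{14}$$

For $t\in[-1,0]$ and $0\le k\le T+1$, put $b_k(t)=f^{-(T+1-k)}(t)-10\varepsilon$, where the exponent denotes iteration. We show that $b_k(t)<v_k$ for all $k$ and $t$. This holds at $t=-1$, and it always holds for $k=0$ and $k=T+1$.

Suppose that it fails, and take the least $t$ at which it does. Then $b_j(t)\le v_j$ for all $j$, with equality at some $k\in\{1,\dots,T\}$. Write $v_k=y-10\varepsilon$, where $y\in[-1,1]$. We have $v_{k-1}\ge f^{-1}(y)-10\varepsilon$ and $v_{k+1}\ge f(y)-10\varepsilon$. By (10) and (14),

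$$\psi(y)-\psi(y-10\varepsilon)+\gamma\big(f^{-1}(y)-f(y)\big)\le12\varepsilon. \tag{15}$$

If $|y|\ge2/3$, then $\psi$ has slope $5/4$ on $[y-10\varepsilon,y]$, and the left side is at least $12.5\,\varepsilon$. If $|y|\le2/3$, it is at least $5\varepsilon+\gamma/2=13\varepsilon$. Both cases contradict (15).

Taking $t=0$ gives $v_k>f^{-1}(0)-10\varepsilon>1/3$ for $1\le k\le T$, which proves (13). In particular, every $\varepsilon$-solution has $d_T>1/3$.

A solution exists, since $H$ maps $D'$ continuously into itself. On the convex set (13), the Jacobian is at least $\frac14I$ in the order of symmetric matrices. The solution is therefore unique.

*One layer per round.* Let $q^{(r)}$ be obtained from (11) by deleting the terms $g(d_k+d_{k+1})^2$ with $k\ge r$. It depends only on the signs in $I_1,\dots,I_r$. The functions $q$ and $q^{(r)}$ have the same value and gradient at every point satisfying

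$$|d_k(x)|\le\varepsilon/2,\qquad k=r,\dots,T. \tag{16}$$

Fix the random choices of the algorithm. We may assume that it uses $T-1$ rounds and respects its budget whatever answers it receives. Consider the auxiliary run in which round $r$ is answered with $q^{(r)}$, and regard its output as a point of round $T$. In this run the points of round $r$ are independent of the signs in $I_r,\dots,I_T$.

For such a point and $k\ge r$, the quantity $d_k$ is a sum of $n_k/2$ independent random signs with coefficients of modulus at most $2/n_k$. By Hoeffding's inequality, $n_k\ge2\sqrt n$ and $\kappa^2\le n^{1/4}$,

$$\Pr\{|d_k|>\varepsilon/2\}\le2\exp(-n_k\varepsilon^2/16)\le2\exp(-2n^{1/4}).$$

There are at most $2\exp(n^{1/4})$ points and at most $n$ layers. Hence, except with probability at most $4n\exp(-n^{1/4})$, every point satisfies (16) for its round $r$. On this event the true run coincides with the auxiliary run, by induction on $r$. Its output then has $|d_T|\le\varepsilon/2$ and is not an $\varepsilon$-solution. Averaging over the random choices of the algorithm completes the proof. Q.E.D.

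### 6.3. Proof of Proposition 3.1

*Structure of the lifted system.* Each $H_i$ takes its values in $[x_i^0,y_i^0]$, an interval of length at most 1. For fixed $\phi$, the function

$$t\mapsto t+\int_{t-1}^tH_i(X_\phi(u))\,du$$

therefore has a nonnegative derivative. For fixed $t$, it is isotone in $\phi$. Its value at $t=\phi_e$, $i=i(e)$ is $A_e(\phi)$, so $A$ is isotone. Clearly $A(\phi+t\mathbf 1)=A(\phi)+t\mathbf 1$. These two properties imply that $A$ is nonexpansive in the maximum norm.

Let $V(\phi)=\int_R[P(X_\phi(u))-P(X_0(u))]\,du$, whose integrand has compact support. Differentiation under the integral, justified by dominated convergence, gives $\partial V/\partial\phi_e=w_eB_e(\phi)$. Thus $\mathcal F$ is the gradient, for $\langle\cdot,\cdot\rangle_w$, of

$$\Psi(\phi)=\tfrac\mu2\|\phi\|_w^2+\langle c,\phi\rangle_w-V(\phi).$$

Almost everywhere, the Jacobian of the Lipschitz mapping $A$ exists, is a stochastic matrix, and is self-adjoint for $\langle\cdot,\cdot\rangle_w$. Its eigenvalues lie in $[-1,1]$. Since $\mathcal F(\phi)=(1+\mu)\phi+c-A(\phi)$, the Hessian of $\Psi$ has its eigenvalues in $[\mu,2+\mu]$ almost everywhere. This proves the strong convexity and the Lipschitz bound.

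Since $|c_e-B_e|\le1+\lambda+3\delta\le2$, the zero $\phi^*$ of $\mathcal F$ satisfies $\|\phi^*\|_\infty\le2/\mu$.

*Quadrature.* For a positive integer $N$, define $\tilde B$ by replacing $X_\phi(u)$ with $X_\phi(\lfloor Nu\rfloor/N)$ in (4). The function $H_i(X_\phi(\cdot))$ is antitone with total variation at most 1, so $\|\tilde B-B\|_\infty\le1/N$. The vector $\tilde B(\phi)$ is computed in one round, with $O(N\min\{|E|,1+\|\phi\|_\infty\})$ evaluations.

*Few evaluations.* Starting from $0$, run the Richardson iteration

$$\phi\leftarrow(\phi+\tilde B(\phi)-c)/(1+\mu).$$

As $|c_e-\tilde B_e|\le2$, the iterates satisfy $\|\phi\|_\infty\le2/\mu$. By the nonexpansiveness of $A$, after $k$ steps

$$\tfrac13\|\mathcal F(\phi)\|_\infty\le\|\phi-\phi^*\|_\infty\le\frac2\mu(1+\mu)^{-k}+\frac1{N\mu}.$$

With $N=\lceil6/(\mu\delta)\rceil$ and $k=O(\ell/\mu)$, we obtain $\|\mathcal F(\phi)\|_\infty\le\delta$, and hence (5). The number of evaluations is $O(\ell\mu^{-3}\delta^{-1})=O(\kappa^7\ell^{11})$.

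*Few rounds.* Put $\theta=\sqrt{\mu/3}$. A step of Nesterov's method maps $(\phi,\zeta)$ to $(\phi',\zeta')$, where

$$\chi=\frac{\phi+\theta\zeta}{1+\theta},\qquad\phi'=\chi-\tfrac13\mathcal F(\chi),\qquad\zeta'=(1-\theta)\zeta+\theta\chi-\frac\theta\mu\mathcal F(\chi).$$

We use the following standard fact [16; 17, Chapter 4]. For a $\mu$-strongly convex $\Psi$ with 3-Lipschitz gradient, a step from any state multiplies

$$\mathcal E=\Psi(\phi)-\Psi(\phi^*)+\tfrac\mu2\|\zeta-\phi^*\|_w^2$$

by at most $1-\theta$.

Since $\|\mathcal F\|_w^2\le6(\Psi-\Psi(\phi^*))$, the function $\sqrt{\Psi-\Psi(\phi^*)}$ is $\sqrt{3/2}$-Lipschitz. An error of norm $\tau$ in $\mathcal F(\chi)$ thus changes the square root of each of the two parts of $\mathcal E$ by at most $\tau/\sqrt6$, and changes $\sqrt{\mathcal E}$ by at most $\tau$. With $\tilde B$ in place of $B$, we have $\tau\le\sqrt n/N$. Starting from $\phi=\zeta=0$, where $\mathcal E\le8n/\mu^2$, we get after $k$ steps

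$$\sqrt{\mathcal E}\le(1-\theta/2)^k\frac{\sqrt{8n}}\mu+\frac{2\sqrt n}{N\theta}.$$

Finally, $\sum_ew_e|\mathcal F_e|\le\sqrt{6n\mathcal E}$. So (5) holds with $N=\lceil10n/(\eta\theta)\rceil$ and $k=O(\ell/\theta)=O(\kappa\ell^{5/2})$. Each round has $O(N|E|)=(n\kappa)^{O(1)}$ evaluations. Q.E.D.

### 6.4. Proof of Proposition 3.2

For an integer $a\ge1$, let $S(a)$ be the sum of $r(u)$ over the integers $|u|<a$. A cell is counted at most once in $S(a)$, and a counted cell has $\xi_e(-a)=1$ and $\xi_e(a)=0$. Hence $S(a)\le n$ and $S(a)\le m(-a)+m(a)$.

Suppose that $r(u)>\delta m(u)+\eta$ for all integers $|u|\le U$. Then $S(1)>\eta$, and $S(a+1)\ge(1+\delta)S(a)$ for $1\le a\le U$. Thus $S(U+1)>\eta e^{\delta U/2}\ge n$, a contradiction. This proves the first assertion.

Fix an integer $u$ as in the statement and a point $y\in D'$. As $v$ decreases from $+\infty$ to $-\infty$, the point $\pi\big((\xi_e^y\xi_e(v))_{e\in E}\big)$ increases from $x^0$ to $y$ and stays below $X_\phi(v)$. Integrating the isotone mapping $H=\nabla P$ along this path gives

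$$P(y)-P(x^0)\le\sum_ew_eB_e\xi_e^y. \tag{17}$$

Integration along $X_\phi$ itself gives

$$P(x')-P(x^0)=\sum_ew_e\int_{[u,\infty)\cap[\phi_e-1,\phi_e]}H_{i(e)}(X_\phi(v))\,dv\ \ge\ \sum_ew_eB_e\xi_e(u)-r(u). \tag{18}$$

Indeed, the interval of integration has length $\xi_e(u)$. The integral equals $B_e\xi_e(u)$ unless $u<\phi_e<u+1$, and in that case it differs from $B_e\xi_e(u)$ by at most 1.

Put $D_e=\xi_e^y-\xi_e(u)\in[-1,1]$. If $D_e>0$ then $\phi_e<u+1$, and if $D_e<0$ then $\phi_e>u$. By (2), $\mu\phi_eD_e\le\delta|D_e|$ in both cases. We also have $B_e-c_e=\mu\phi_e-\mathcal F_e$ and $\sum_ew_e|D_e|\le\|y-x\|_1+m(u)$. Therefore (5), (17) and (18) imply

$$P(y)-P(x')\le\sum_ew_ec_eD_e+2\delta\big(\|y-x\|_1+m(u)\big)+\eta+r(u). \tag{19}$$

The vector $\xi^x$ equals 0 on the cells above $x$ and 1 on the others. The definition of $c$ therefore gives

$$\sum_ew_ec_eD_e=\sum_ew_et_eD_e+(\lambda+3\delta)\big(\|y-x\|_1-m(u)\big). \tag{20}$$

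Among densities on an interval with values in $[0,1]$ and given mass, the first moment is least when the mass is packed at the left end. Hence

$$\sum_ew_et_e\xi_e(u)\ge\tfrac12\|x'\|_2^2-\tfrac12\|x^0\|_2^2.$$

For $\xi^y$, each component $i$ has at most one partly filled cell. That cell exceeds the packed moment by $\frac12w_e^2\xi_e^y(1-\xi_e^y)$. This is at most $\delta|y_i-x_i|$, because $x_i$ is not interior to the cell. Consequently

$$\sum_ew_et_eD_e\le\tfrac12\|y\|_2^2-\tfrac12\|x'\|_2^2+\delta\|y-x\|_1. \tag{21}$$

Combining (19)–(21) with $r(u)\le\delta m(u)+\eta$, we obtain

$$q(x')+\lambda m(u)\le q(y)+(\lambda+6\delta)\|y-x\|_1+2\eta.$$

Since $m(u)\ge\|x'-x\|_1$, this proves (7). Q.E.D.

### 6.5. Proof of Proposition 3.3

We keep the scale $\alpha=\rho=1$. Let $\lambda_j=18j\delta$. For the point $x$ held after $j$ stages, put

$$\Delta_j=\max_{y\in D'}\big[q(x)-q(y)-\lambda_j\|y-x\|_1\big].$$

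Since $|F_i(x)|=|x_i-H_i(x)|\le1$ on $D'$, we have $\Delta_0\le n$.

Stage $j$ uses $\lambda=\lambda_j+12\delta=\lambda_{j+1}-6\delta$. Taking $y=x$ in (7) gives

$$12\delta\|x'-x\|_1\le q(x)-q(x')-\lambda_j\|x'-x\|_1+2\eta\le\Delta_j+2\eta.$$

For arbitrary $y\in D'$, (7) and the triangle inequality give

$$q(x')-q(y)-\lambda_{j+1}\|y-x'\|_1\le6\delta\|x'-x\|_1+2\eta.$$

Hence $\Delta_{j+1}\le\Delta_j/2+3\eta$, and $\Delta_L\le n2^{-L}+6\eta\le\varepsilon^2/8$. As $\lambda_L=\varepsilon/2$, this is (8).

Suppose that the final point has $|F_i(x)|>\varepsilon$ for some $i$. Let $y$ be obtained by moving $x_i$ a distance $\varepsilon/2$ toward $H_i(x)$. Then $y\in D'$, and the Lipschitz condition gives

$$q(x)-q(y)>\frac{\varepsilon^2}2-\frac{\varepsilon^2}8=\frac\varepsilon2\|y-x\|_1+\frac{\varepsilon^2}8,$$

contrary to (8). Thus $x$ is an $\varepsilon$-solution. The costs are those of Proposition 3.1 multiplied by $L=O(\ell)$, and every step described uses $(n\kappa)^{O(1)}$ arithmetic operations. Q.E.D.

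## REFERENCES

1. D. El Baz, Nonlinear systems of equations and parallel asynchronous iterative algorithms, LAAS du CNRS, Toulouse.

2. D.P. Bertsekas and J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

3. Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Programming 184 (2020), 71-120.

4. F. Bach, Submodular functions: from discrete to continuous domains, Math. Programming 175 (2019), 419-459.

5. B. Axelrod, Y.P. Liu and A. Sidford, Near-optimal approximate discrete and continuous submodular function minimization, Proc. SODA (2020).

6. D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, Parallel submodular function minimization, arXiv:2309.04643.

7. D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, Improved lower bounds for submodular function minimization, arXiv:2207.04342.

8. A. Graur, H. Jiang and A. Sidford, Sparse submodular function minimization, Proc. FOCS (2023).

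9. A. Balliu et al., Distributed algorithms for potential problems, preprint (2025).

10. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451-463.

11. W. Li, P. Liu and J. Vondrák, A polynomial lower bound on adaptive complexity of submodular maximization, arXiv:2002.09130.

12. E.M. McMillan, A problem in the stability of periodic systems, in: Topics in Modern Physics, Colorado Associated University Press, 1971.

13. P.C. Fife and J.B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, Arch. Rational Mech. Anal. 65 (1977), 335-361.

14. R. El-Khatib, N. Macris, T. Richardson and R. Urbanke, Displacement convexity in spatially coupled scalar recursions, IEEE Trans. Inform. Theory 65 (2019).

15. I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324-353.

16. Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

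17. A. d'Aspremont, D. Scieur and A. Taylor, Acceleration methods, Foundations and Trends in Optimization 5 (2021).
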